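\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\err}{\mathtt{e}}

\title{Geodesic-Free Control using Contraction Theory Requires Unbounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-based contraction controllers replace the geodesic computation of Control Contraction Metric (CCM) theory by a continuous map with finitely many internal states. This paper shows that such a replacement is impossible in general. We construct a smooth time-varying system on $\R^8$, with a CCM arbitrarily close to the identity, on which every continuous controller of any finite order diverges along some target trajectory. For time-invariant systems on $\R^n$ with a strong CCM, we then determine the worst-case number of controller states up to an absolute constant. It is $\Theta(n\Lambda)$, where $\Lambda$ is the admissible initial error measured in injectivity radii of the metric. The lower bounds follow from the homology of the loop space of a sphere, and hold for exactly known dynamics and networks of any size. The upper bound is attained by a chain of virtual systems that tolerates learning errors and disturbances.
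\end{abstract}

\section{Introduction}
An autonomous vehicle that replans in flight needs a tracking controller that works for whichever trajectory its planner produces next. A Control Contraction Metric (CCM)~\cite{ccm} provides one, but its feedback law integrates a gain along a minimizing geodesic. That geodesic is costly to compute, and it can jump as the state moves. A main aim of learning-based contraction control is to remove this step. The adaptive Neural Contraction Metric (aNCM) of Tsukamoto, Chung, and Slotine~\cite{ancm}, for example, evaluates a network $\mathcal{M}(x,x_d,\hat\theta)$ and integrates a parameter estimate $\hat\theta$. It is a continuous controller with finitely many states, and its guarantee is conditional on the feasibility of a synthesis problem.

In this work, we ask whether every system with a CCM can be made to track its trajectories by \emph{some} controller of this kind. The answer is no, and the reason is that a continuous controller may have to remember the path that brought the plant to its present state. The contributions are as follows.

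Theorem~\ref{thm:none} gives one system with a uniformly bounded CCM on which no continuous controller of finite order keeps the tracking error bounded along all targets, although the geodesic controller converges exponentially with almost no overshoot. Theorem~\ref{thm:lower} shows that the obstruction persists under the structural assumptions common in adaptive contraction control: time-invariant and multiplicatively-separable dynamics, a constant input matrix, and a metric that does not depend on the actuated states. The required order is then unbounded even for a fixed plant dimension. Theorem~\ref{thm:upper} and Corollary~\ref{cor:sharp} show that this lower bound is sharp up to an absolute constant.

\subsubsection*{Related Work}
Contraction theory~\cite{contraction} was turned into a convex design method in~\cite{ccm,amendment}. The controllers there either propagate a whole path of virtual states or use a geodesic feedback that may be discontinuous on the cut locus. The dynamic realization of~\cite{wang} also has a path as its internal state. Continuous geodesic-free laws are obtained from state-dependent coefficient forms in~\cite{ncm,ancm}, and by learning a metric jointly with a controller in~\cite{c3m,interval}. These works give sufficient conditions. It is shown in~\cite{yi} that dynamic extension does not relax the differential conditions for tracking. Our results concern the states needed to realize those conditions continuously.

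Topological obstructions to continuous stabilization are classical~\cite{brockett,coron,sontag}, and~\cite{belabbas} studies dynamic global stabilization with tools that include the path-space fibration. Those obstructions concern one equilibrium or attractor, whereas ours arises on $\R^n$ from the family of all targets. Minimal controller orders for output regulation, which are governed by the exosystem, are studied in~\cite{natarajan}. We know of no earlier lower bound on controller order for systems with a CCM. The topological facts we use, on loop-space homology~\cite{bott} and broken geodesics~\cite{milnor}, are classical.

\subsubsection*{Notation}
We write $\|\cdot\|$ for Euclidean and induced norms, $\sym(A)=(A+A^\top)/2$, and $\delta x$ for a tangent vector. For a vector named $y$, we put $\rho=\|y\|$ and $\hat y=y/\rho$. We fix a smooth step $\tau:\R\to[0,1]$ with $0\le\tau'\le2$, equal to $0$ near $(-\infty,0]$ and to $1$ near $[1,\infty)$.

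\section{Continuous Controllers for Trajectory Tracking}
\label{sec:setup}
We consider smooth systems on $\R^n$ and their smooth target trajectories $(x_d,u_d)$, defined for all $t\ge0$:
\begin{align}
\label{eq:plant}
\dot x=f(x,t)+B(x,t)u,\qquad \dot x_d=f(x_d,t)+B(x_d,t)u_d,\qquad \err=x-x_d .
\end{align}

\begin{definition}
A smooth $M(x,t)$ with $0\prec\underline m I\preceq M\preceq\overline m I$ is a CCM with rate $\lambda>0$ if there is a smooth gain $K(x,u,t)$, affine in $u$, such that
\begin{align}
\label{eq:ccm}
\dot M+2\sym\big(M(A+BK)\big)\preceq-2\lambda M,\quad\forall x,u,t,
\end{align}
where $A=\partial(f+Bu)/\partial x$. It is strong if $K$ is independent of $u$ and the columns of $B$ are Killing fields of $M$. We write $\chi=\overline m/\underline m$.
\end{definition}

A gain that is affine in $u$ can be integrated along any path. The sampled-data geodesic controller of~\cite[Thm.~1 and Sec.~III-B]{ccm} therefore gives, for every target and every initial state,
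\begin{align}
\label{eq:geo}
\|\err(t)\|\le\sqrt\chi\,e^{-\lambda t}\|\err(0)\|.
\end{align}
We compare it with the following class.

\begin{definition}
\label{def:controller}
A continuous controller of order $q\ge0$ is
\begin{align}
\label{eq:controller}
\dot z=G(z,x,x_d,u_d,t),\qquad u=\Pi(z,x,x_d,u_d,t),\qquad z\in\R^q,
\end{align}
with $G$ and $\Pi$ continuous and $z(0)$ an arbitrary function of $(x(0),x_d(0))$. It tracks from radius $R$ if there is $C<\infty$ such that, for every bounded target and every $\|\err(0)\|\le R$, all maximal closed-loop solutions exist on $[0,\infty)$ and satisfy $\sup_t\|\err(t)\|\le C$ and $\err(t)\to0$.
\end{definition}

Both lower bounds rest on one lemma. Let $\nu\ge3$ be odd, let $e_0,\dots,e_\nu$ be the standard basis of $\R^{\nu+1}$, and identify $\R^\nu$ with $e_0^\perp$. For $w\in\R^\nu$, the matrix $J(w)=we_0^\top-e_0w^\top$ is skew-symmetric with norm $\|w\|$. Given an integer $k\ge1$, let $P$ be the product of $k$ closed unit balls of $\R^\nu$. For $p=(p_1,\dots,p_k)\in P$ and $t\in[0,1]$, define
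\begin{align}
\label{eq:loops}
w_p(t)=2\pi k\sum_{j=1}^k\tau'(kt-j+1)\,p_j,\qquad \dot\gamma_p=J(w_p)\gamma_p,\quad\gamma_p(0)=e_0 .
\end{align}
Then $\|w_p\|\le4\pi k$, and $w_p$ vanishes near $t=0$ and $t=1$. If every $p_j$ is a unit vector, $\gamma_p$ runs once around each of the $k$ great circles that leave $e_0$ in the directions $p_1,\dots,p_k$. Lemma~\ref{lem:top} says that a system of small dimension, after being dragged along these paths, cannot always steer away from $-e_0$.

\begin{lemma}
\label{lem:top}
Consider $\dot X=F(X,t,p)$ on $\R^D$ for $t\in[0,2]$ and $p\in P$, with a fixed initial state. Let $F$ be continuous, and independent of $p$ for $t\ge1$. Let $y\in\R^{\nu+1}$ be a subvector of $X$. Suppose that, for every $p$, every maximal solution exists on $[0,2]$, has $y\neq0$ on $[1,2]$, and has $\hat y(1)\ne-\gamma_p(1)$. If $D\le k(\nu-1)$, then for some $p$ there is a solution with $\hat y(2)=-e_0$.
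\end{lemma}
\begin{proof}
Assume there is none. We may take $F$ to be locally Lipschitz in $X$. Indeed, mollify $F$ in $X$. By Kamke's convergence theorem~\cite[Thm.~II.3.2]{hartman} and compactness of $P$, any sequence of solutions of ever finer mollifications has a subsequence that exists on $[0,2]$ and converges uniformly to a solution of the original family. The hypotheses and our assumption are open conditions, so they hold for all $p$ once the mollification is fine enough.

Let $\mathcal O\subset\R^D$ be the open set of states at time $1$ whose solution exists on $[1,2]$, has $y\ne0$ there, and has $\hat y(2)\ne-e_0$. Write $[b,b']$ for the short arc between non-antipodal points of $\Sp^\nu$, and $*$ for concatenation. The path $\eta_X=\hat y|_{[1,2]}*[\hat y(2),e_0]$ depends continuously on $X\in\mathcal O$. Let $X_p\in\mathcal O$ be the state at time $1$ for the parameter $p$, and let $y_p$ be its subvector. Then
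\begin{align*}
p\ \mapsto\ \gamma_p*[\gamma_p(1),\hat y_p]*\eta_{X_p}
\end{align*}
maps $P$ continuously into the space $\Omega\Sp^\nu$ of loops at $e_0$. It is null-homotopic because $P$ is contractible.

Restrict this map to $P_0=(\Sp^{\nu-1})^k$, where $\gamma_p(1)=e_0$. There $X_p$ lies in the open set $\mathcal O_0=\{X\in\mathcal O:\hat y\ne-e_0\}$, on which $[e_0,\hat y]*\eta_X$ is a loop depending continuously on $X$. Homotopy classes of maps into $\Omega\Sp^\nu$ form a group. Hence $\gamma:P_0\to\Omega\Sp^\nu$ is homotopic to the map sending $p$ to the reverse of $[e_0,\hat y_p]*\eta_{X_p}$, and this map factors through $\mathcal O_0$. An open subset of $\R^D$ has no homology in degrees $\ge D$~\cite[Prop.~3.29]{hatcher}. Since $\dim P_0=k(\nu-1)\ge D$, we get $\gamma_*[P_0]=0$.

By the Bott--Samelson theorem~\cite{bott}, however, $H_*(\Omega\Sp^\nu;\mathbb Z)$ with the concatenation product is the polynomial ring $\mathbb Z[\omega]$, where $\omega$ has degree $\nu-1$. Let $j\omega$ be the class of the family $\Sp^{\nu-1}\to\Omega\Sp^\nu$ of single great circles, so that $\gamma_*[P_0]=\pm j^k\omega^k$. If $j=0$, that family is null-homotopic by the Hurewicz theorem. The map $(b,\phi)\mapsto e_0\cos\phi+b\sin\phi$ from $\Sp^{\nu-1}\times\Sp^1$ to $\Sp^\nu$ then has degree zero. But a regular value has two preimages, exchanged by $(b,\phi)\mapsto(-b,-\phi)$, and this involution preserves orientation because $\nu$ is odd. The degree is thus $\pm2$. So $j\ne0$ and $\gamma_*[P_0]\ne0$, a contradiction.
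\end{proof}

\section{Memory Requirements of Geodesic-Free Control}
This section builds contracting systems in which the event $\hat y(2)=-e_0$ of Lemma~\ref{lem:top} increases the tracking error and can be provoked repeatedly.

\subsection{A System with No Controller of Finite Order}

\begin{theorem}
\label{thm:none}
For every $\chi_0>1$, there is a smooth system \eqref{eq:plant} on $\R^8$ that has a CCM with $\lambda=1/2$ and $\chi\le\chi_0$, and has the following property. Take any continuous controller of any finite order, and any $x(0)$ whose first coordinate is positive. Then there is a target with $x_d(0)=0$ for which some closed-loop solution either escapes in finite time or satisfies $\sup_t\|\err(t)\|=\infty$.
\end{theorem}
\begin{proof}
The state consists of $a\in\R$, $y\in\R^4$, and $\xi\in\R^3$, so that $\nu=3$. We regard $y$ as a quaternion and an input $u_y\in\R^3$ as an imaginary quaternion. The map $y\mapsto u_yy$ is then skew-symmetric. The constant $\epsilon\in(0,1)$ below will be taken small.

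\emph{Step 1: One round.} Let $\Psi(y)=\psi(\rho)(1-e_0^\top\hat y)$, where the smooth function $\psi\ge0$ is supported in $[1/2,3/2]$, equals a constant $\psi_0>0$ on $[4/5,6/5]$, and is scaled so that $\|\nabla\Psi\|\le1/2$. Let $\Xi=\nabla\Psi-(\partial_\rho\Psi)\hat y$ be the tangential part of its gradient, and let $h(\rho)=\tau(\rho-2)\rho^2$.

For $k\ge1$, fix a bounded smooth map $W_k:\R^3\to\R^3$ with $W_k(\xi)=\xi/(10k)$ for $\|\xi\|\le200k^2$. Let $N=N_k\ge e^{3k}$ be a large even integer, depending only on $k$ and $\epsilon$, and put $\mu=1/(4N^6)$ and $\tau_i(t)=\tau(t-i+1)$. A round is the following system on $0\le t\le4$:
\begin{align}
\label{eq:round}
\dot a&=-\mu a+\epsilon\dot\tau_3\Psi(y),\nonumber\\
\dot y&=-\mu y+\dot\tau_1\big[\tau(a/N^4)J(W_k(\xi))y-h(\rho)y\big]+\dot\tau_2\,u_yy-5\dot\tau_4(y-e_0).
\end{align}
Its four stages drag $y$ around the sphere, let the input steer it, add a penalty to $a$ unless $\hat y=e_0$, and reset $y$.

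\emph{Step 2: A metric for the round.} Put $c_0=\tau(10|\rho-1|-1)$, $c=1+\epsilon c_0$, and $c_3=1+\epsilon\tau(\rho-2)$. We define a quadratic form $Q$ in $(\delta a,\delta y)$ stage by stage. We first estimate $\dot Q$ with $\delta\xi=0$ and without the terms $-\mu a$ and $-\mu y$.

On $[0,1]$, let $Q=c\,\delta a^2+(1+\epsilon-\epsilon\tau_1)\|\delta y\|^2$. The factor $c$ is constant along solutions, because $\rho$ changes only where $\rho\ge2$. Since $J$ is skew-symmetric and $h$ is nondecreasing,
\begin{align*}
\dot Q\le\dot\tau_1\Big[-(\epsilon+2h)\|\delta y\|^2+8N^{-4}\|W_k\|\,\rho\,|\delta a|\,\|\delta y\|\Big]\le C_kN^{-8}\delta a^2 .
\end{align*}
Here $C_k$ depends only on $k$ and $\epsilon$, because $\rho^2/(\epsilon+2h)$ is bounded. For large $N$, this gives $\dot Q\le\mu Q/2$.

On $[1,2]$, let $Q=c\,\delta a^2+\|\eta\|^2$ with $\eta=\delta y+\epsilon\tau_2\Xi\,\delta a$. Differentiation gives
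\begin{align*}
\dot\eta=\dot\tau_2\big(u_y\eta+\delta u_y\,y+\epsilon Z\,\delta a\big),\qquad Z=\Xi+\tau_2\big(D\Xi\,(u_yy)-u_y\Xi\big).
\end{align*}
Differentiating $y^\top\Xi=0$ in the direction $u_yy$ shows that $Z\perp y$, and $Z$ vanishes near $y=0$. Thus $\delta u_y=-\epsilon Zy^{-1}\delta a$ is an imaginary quaternion, smooth in $y$ and affine in $u_y$. We use this gain, with a smooth cutoff in time outside the support of $\dot\tau_2$. It yields $\dot\eta=\dot\tau_2u_y\eta$, and hence $\dot Q=0$.

On $[2,3]$, the flow is $\Phi_{\tau_3}$, where $\Phi_\sigma(a,y)=(a+\epsilon\sigma\Psi(y),y)$. Let $Q_2$ be the form reached at $t=2$, and let $Q_3=c_3\delta a^2+(1-\epsilon)\|\delta y\|^2$. We claim that the pullback $\Phi_1^*Q_3$ is at most $Q_2$. For $\rho\ge2$, this holds because $\Psi=0$ and $c\ge c_3$. For $\rho\le2$, we have $c_3=1$ and
\begin{align*}
Q_2-\Phi_1^*Q_3\ge\epsilon\Big[c_0\,\delta a^2-2(\partial_\rho\Psi)\,\delta a\,\delta\rho+\tfrac34\|\delta y\|^2\Big]\ge0,
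\end{align*}
since $|\partial_\rho\Psi|\le1/2$ and $c_0=1$ wherever $\partial_\rho\Psi\neq0$. Therefore
\begin{align*}
Q=(\Phi_{\tau_3}^{-1})^*\big[(1-\tau_3)Q_2+\tau_3\Phi_1^*Q_3\big]
\end{align*}
joins $Q_2$ to $Q_3$ and satisfies $\dot Q\le0$.

On $[3,4]$, the flow is $T_{\tau_4}$, where $T_\sigma(y)=e_0+e^{-5\sigma}(y-e_0)$. We have $c\circ T_1\le c_3$, because $c\circ T_1=1$ for $\rho\le3$ and $c_3=1+\epsilon$ for $\rho\ge3$. Therefore
\begin{align*}
Q=\Big(\big[(1-\tau_4)c_3+\tau_4\,c\circ T_1\big]\circ T_{\tau_4}^{-1}\Big)\delta a^2+(1-\epsilon+2\epsilon\tau_4)\|\delta y\|^2
\end{align*}
satisfies $\dot Q\le0$ for small $\epsilon$. At $t=4$ it equals the form used at $t=0$.

The matrix $g(y,t)$ of $Q$ is smooth, is independent of $a$, $k$, and $N$, and is constant in $y$ outside a fixed ball. The formulas above give
\begin{align}
\label{eq:close}
\|g-I\|+\|y\|\,\|\partial_yg\|\le C_0\epsilon
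\end{align}
for an absolute constant $C_0$. The omitted vector field $-\mu(a,y)$ adds to $\dot Q$ the form with matrix $-\mu(2g+\sum_iy_i\partial_{y_i}g)$. By \eqref{eq:close}, this form is at most $-3\mu Q/2$ for small $\epsilon$. In total, $\dot Q\le-\mu Q$ throughout the round.

\emph{Step 3: The system.} For each $k$, run $N_k^6$ rounds in succession, multiply time by $\mu$, and place the result on the window $[2k-1,2k]$. The plant state is $x=(\bar a,\bar y,\xi)$, where $(\bar a,\bar y)=N_k^{-5}(a,y)$ on this window. Outside the windows, let $\dot{\bar a}=-\bar a$ and $\dot{\bar y}=-\bar y$. At all times, let $\dot\xi=u_\xi$. This is a smooth system of the form \eqref{eq:plant}.

On each window, use the matrix $g$ at the rescaled arguments, which preserves \eqref{eq:close}. Keep $g$ constant in time on $[0,1]$, and interpolate it with the weight $\tau(t-2k)$ on $[2k,2k+1]$. On these gaps $\|\partial_tg\|\le4C_0\epsilon$. For small $\epsilon$, we thus have $\dot Q\le-Q$ at all times when $\delta\xi=0$. Finally, let $M=\operatorname{diag}(g,I_3)$ and
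\begin{align*}
\delta u_\xi=-\delta\xi-\Big(\frac{\partial(\dot{\bar a},\dot{\bar y})}{\partial\xi}\Big)^{\!\top}g\begin{bmatrix}\delta\bar a\\ \delta\bar y\end{bmatrix},
\end{align*}
which cancels the cross term in $\delta\xi$. This proves \eqref{eq:ccm} with $\lambda=1/2$, and \eqref{eq:close} gives $\chi\le\chi_0$ for small $\epsilon$.

\emph{Step 4: Divergence.} We use targets that start at $0$, have $u_y=0$, and have $\xi_d=0$ outside the first stages of the rounds. In the first stage of each round of window $k$, they have $\xi_d=10k\,w_p(\tau_1)$, with $p\in P$ chosen anew for that round. Every such target has $\bar a_d=0$ and $\bar y_d\in[0,1]e_0$. Moreover, $\bar y_d$ does not depend on the choices of $p$, because $\tau(0)=0$ switches off the drag.

Fix a controller of order $q$, and suppose that no solution escapes in finite time for any of these targets. Since $\Psi\ge0$, we have $\bar a(t)\ge\bar a(0)e^{-t}$. Take any $k$ with $2k\ge8+q$ and $\bar a(0)\ge e^{-k}$. Then $\bar a\ge1/N$ on window $k$, so $\tau(a/N^4)=1$ there. We claim that any target and solution on $[0,2k-1]$ can be continued so that $\|\err\|\ge k$ at some time in window $k$. Applying the claim to successive $k$ proves the theorem.

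Suppose instead that $\|\err\|<k$ on the window for all continuations, and work in the units of \eqref{eq:round}. The first three stages do not increase $\rho$, so every round gives
\begin{align*}
\|y(4)-e_0\|\le e^{-5}\big(\|y(0)-e_0\|+2\big)+\mu .
\end{align*}
At the start of the window, $\rho\le(k+1)N^5$. For large $N$, each of the last $N^6/2$ rounds therefore starts with $\|y-e_0\|\le1/10$, and has $\rho\in[4/5,6/5]$ on $[0,3]$.

In the first stage of such a round, $\|\xi-\xi_d\|<k$ gives $\|W_k(\xi)-w_p(\tau_1)\|\le1/10$. Comparison with \eqref{eq:loops} then yields $\|\hat y(1)-\gamma_p(1)\|\le3/10$. Lemma~\ref{lem:top} applies to the closed-loop state $X=(x,z)$, whose dimension is $8+q\le2k$. It provides a choice of $p$ and a solution with $\hat y(2)=-e_0$, for which $\Psi=2\psi_0$ throughout the third stage. Making this choice in each of the last $N^6/2$ rounds gives
\begin{align*}
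\bar a(2k)\ge e^{-1}\cdot\frac{N^6}{2}\cdot\frac{2\epsilon\psi_0}{N^5}=\frac{\epsilon\psi_0N}{e},
\end{align*}
which exceeds $k$ for large $N$. Since $\bar a_d=0$, this is a contradiction.
\end{proof}

\begin{remark}
The initial error in Theorem~\ref{thm:none} can be arbitrarily small, and no uniformity over targets is asked of the controller. The price is a time-varying plant with rapidly growing coefficients, a gain that depends on $u$, and a target that may be unbounded. The next result has none of these features.
\end{remark}

\subsection{Time-Invariant Multiplicatively-Separable Systems}
For a time-invariant metric $M$, let $\dist$ be its Riemannian distance and $\iota$ its injectivity radius. Two points at distance less than $\iota$ are joined by a unique minimizing geodesic, which depends smoothly on them.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c_1,C_1>0$ with the following property. For every $n\ge16$, there is a smooth family
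\begin{align*}
\dot x=Y(x)Z(\theta)+Bu,\qquad Z(\theta)=[1,\theta,\theta^3]^\top,\qquad\theta\ge1,
\end{align*}
on $\R^n$ with constant $B$, such that for each $\theta$:
\begin{enumerate}
\item there is a time-invariant strong CCM with $\overline m\le C_1$, $\chi\le C_1\theta^2$, and $\iota\ge1/(C_1\theta)$;
\item every continuous controller that tracks from radius $2$, even one designed with knowledge of $\theta$, has order
\begin{align}
\label{eq:lower}
q\ge n\big(\lfloor c_1\theta\rfloor/12-1\big).
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: The system.} Let $\nu$ be the largest odd integer with $4\nu+4\le n$. Then $\nu\ge3$ and $\nu-1\ge n/12$. The state is
\begin{align*}
x=(s,y,v,\xi)\in\R\times\R^{\nu+1}\times\R^{2\nu-1}\times\R^{n-3\nu-1}.
\end{align*}
Let $(w_0,w_1,w)\in\R\times\R\times\R^\nu$ be the first $\nu+2$ entries of $30\xi/\sqrt{1+\|\xi\|^2}$. At least one entry is left unused.

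For $1\le l\le2\nu-1$, put $S_l=\sum_{i<j,\,i+j=l}(e_ie_j^\top-e_je_i^\top)$. Let $S(y)$ be the matrix $[S_1y,\dots,S_{2\nu-1}y]$, multiplied by a positive constant so that $\|S(y)\|\le\|y\|$. Any two-dimensional subspace has a basis $y,y'$ whose first nonzero entries have indices $i<j$, and then $y'^\top S_{i+j}y=-y_iy'_j\neq0$. So the alternating forms $S_l$ do not all vanish on any such subspace. By compactness, there is $\sigma>0$ with
\begin{align}
\label{eq:span}
\|S(\hat y)^\top y'\|\ge\sigma\|y'\|\quad\text{for all }y'\perp\hat y .
\end{align}

Let $\varphi(s,\rho)$ be a fixed smooth cutoff with bounded gradient. It equals $1$ if $s\le5/4$ and $\rho\in[2/5,6/5]$, and it vanishes unless $s\le3/2$ and $\rho\in[1/3,4/3]$. With $\beta=(\ln2)/4$, the system is $\dot v=u_v$, $\dot\xi=u_\xi$, and
\begin{align}
\label{eq:family}
\dot s&=-s+w_0,\nonumber\\
\dot y&=-\beta y+\tau(2s-4)\,w_1e_0+c_1\theta\,\varphi(s,\rho)J(w)y+\sigma^{-2}\theta^3w_0^2\,S(y)v .
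\end{align}
The last two terms are rotations of $y$.

\emph{Step 2: The metric.} Define $Q=\delta x^\top M\delta x$ by
\begin{align}
\label{eq:metric}
Q&=c_2\,\delta s^2+\delta\rho^2+H^2\|\delta\hat y\|^2+\Big\|\delta v+\frac{S(y)^\top\delta y}{\theta(1+\rho^2)}\Big\|^2+\|\delta\xi\|^2,\\
H&=\rho h,\qquad h=\Big(\frac{1+\rho^2}{1+\theta^2\rho^2}\Big)^{\tau(4-2s)/2},\nonumber
\end{align}
where $c_2\ge1$ is an absolute constant. This form is smooth at $y=0$, since
\begin{align*}
\delta\rho^2+H^2\|\delta\hat y\|^2=h^2\|\delta y\|^2+\rho^{-2}(1-h^2)(y^\top\delta y)^2 .
\end{align*}
We have $1/\theta\le h\le1$ and $S(y)^\top\delta y=\rho^2S(\hat y)^\top\delta\hat y$. The term added to $\delta v$ in \eqref{eq:metric} therefore has norm at most $H\|\delta\hat y\|/2$, which gives the bounds on $\overline m$ and $\chi$. The columns of $B$ are Killing fields because $M$ does not depend on $(v,\xi)$.

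We estimate $\dot Q$ on the subspace $B^\top M\delta x=0$, where the last two squares in \eqref{eq:metric} and their derivatives vanish. If $s\ge2$, then $h=1$ and $\varphi=0$, and the last term of \eqref{eq:family} contributes a nonpositive amount. Hence
\begin{align*}
\dot Q/2\le-c_2\delta s^2-\beta\|\delta y\|^2+120|\delta s|\,\|\delta y\|\le-\beta Q/2
\end{align*}
for large $c_2$. If $s\le2$ and $y\neq0$, then $\dot\rho=-\beta\rho$, and \eqref{eq:span} gives
\begin{align}
\label{eq:Qdot}
\dot Q/2\le{}&-c_2\delta s^2-\beta\,\delta\rho^2+30c_1\theta H^2\,|\delta\varphi|\,\|\delta\hat y\|\nonumber\\
&+\Big[-\beta\rho\,\partial_\rho\ln H+\dot s\,\partial_s\ln H-\frac{w_0^2\theta^2\rho^2}{1+\rho^2}\Big]H^2\|\delta\hat y\|^2 .
\end{align}
Here $0\le\partial_s\ln H\le2\theta^2\rho^2/(1+\rho^2)$. This derivative vanishes unless $s\ge3/2$, in which case $\dot s\le w_0-3/2\le w_0^2/6$. The last two terms in the bracket thus have a nonpositive sum. Also,
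\begin{align*}
\rho\,\partial_\rho\ln H\ge\frac{\rho^2}{1+\rho^2}+\frac1{1+\theta^2\rho^2}\ge\frac1{1+\theta}.
\end{align*}
On the support of $\varphi$, this quantity is at least $1/10$, and $\theta H\le5/3$. For a small absolute $c_1$, the cross term in \eqref{eq:Qdot} is therefore absorbed by half of the negative terms.

We obtain $\dot Q\le-\beta Q/(1+\theta)$ on the subspace, including at $y=0$ by continuity. Finsler's lemma, in the form of~\cite[Prop.~2 and Remark~1]{ccm}, then gives \eqref{eq:ccm} with $\lambda=\beta/(4+4\theta)$ and with $K(x)$ a smooth scalar multiple of $-B^\top M$.

\emph{Step 3: The injectivity radius.} Suppose that every point is the center of a chart on the Euclidean unit ball in which the metric, its inverse, and its first two derivatives are bounded in operator norm by one constant. Gronwall's inequality for the geodesic equation then gives $\|D\exp-I\|\le1/2$ on a ball whose radius depends only on that constant, and not on the dimension. It thus suffices to find such charts for $\theta^2Q$, with an absolute constant.

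Multiply all coordinates by $\theta$, and put $r=\theta\rho$. For centers with $r\le2$, these Cartesian coordinates have the required bounds, by the Cartesian formula in Step~2. For $r\ge1$, the radius of the spherical factor is
\begin{align*}
\theta H=r\Big(\frac{1+r^2/\theta^2}{1+r^2}\Big)^{\tau(4-2s)/2}\ge\frac1{\sqrt2}.
\end{align*}
The first and second derivatives of $\ln(\theta H)$ in $(r,\theta s)$ are bounded by an absolute constant, because $\theta^{-1}\ln\theta\le1$. The term added to $\theta\,\delta v$ is $r^2(\theta^2+r^2)^{-1}S(\hat y)^\top\delta\hat y$. At a center with $r\ge2$, direction $\hat y_0$, and $H=H_0$, we may therefore use $(\theta s,r,\theta v,\theta\xi)$ together with the coordinate $\zeta\perp\hat y_0$ for which $\hat y$ is the direction of $\hat y_0+\zeta/(\theta H_0)$. This proves part~1.

\emph{Step 4: The targets.} Let $k=\lfloor c_1\theta\rfloor$, which we may assume is positive. The targets consist of rounds of length $4$, each described here on $[0,4]$, with $v_d=0$, $s_d(0)=1$, and $y_d(0)=3e_0$. Their signals $w_0$ and $w_1$ are fixed smooth bumps with values in $[0,20]$, supported in $(1,2)$ and $(2,3)$ respectively, such that
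\begin{align*}
\int_1^2e^{t-2}w_0\,dt=e^2-e^{-2},\qquad\int_2^3e^{-\beta(4-t)}w_1\,dt=\frac32 .
\end{align*}
Their signal $w$ equals $w_p/(c_1\theta)$ on $[0,1]$ and zero afterwards, with $p\in P$ chosen anew in each round. Thus $\|(w_0,w_1,w)\|\le20$. For any large $L$, the unused entry of $\xi$ lets us realize these signals by a smooth $\xi_d$ with $\sqrt{1+\|\xi_d\|^2}=L$.

We have $s_d\le1$ on $[0,1]$, $s_d\ge e>5/2$ on $[2,3]$, and $s_d(4)=1$. Since $\|y_d\|>4/3$ on $[0,1]$, the signal $w$ does not move $y_d$, and $y_d(4)=3e_0$. Hence every sequence of choices of $p$ gives a bounded target, and within a round the target is independent of $p$ for $t\ge1$.

\emph{Step 5: Failure of tracking.} Suppose that a controller with $n+q\le k(\nu-1)$ tracks from radius $2$ with bound $C$. Start the plant at $x_d(0)$, except that $y(0)=e_0$, so that $\|\err(0)\|=2$. Then $v$ and $y$ are bounded independently of $L$. The plant's signals $(w_0,w_1,w)$ differ from the target's by at most $30C/(L-C)$, and so does $s$. We write $o(1)$ for terms that vanish as $L\to\infty$, uniformly over all rounds, choices of $p$, and solutions.

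Suppose a round starts with $\|y(0)-e_0\|\le1/10$. On $[0,2]$ we have $\dot\rho=-\beta\rho+o(1)$, so $\rho\in[2/5,6/5]$ for large $L$. On $[0,1]$ it follows that $\varphi=1$ and $\dot y=-\beta y+J(w_p)y+o(1)$. Hence $\|e^\beta y(1)-\gamma_p(1)\|\le1/10+o(1)$. Lemma~\ref{lem:top} now gives a choice of $p$ and a solution with $\hat y(2)=-e_0$. On $[2,4]$, we have $\dot y=-\beta y+w_1e_0+o(1)$ with the target's signal $w_1$. Since $e^{-4\beta}=1/2$,
\begin{align*}
y(4)=\tfrac12\big(3-\|y(0)\|\big)e_0+o(1),\qquad\|y(4)-e_0\|\le1/20+o(1).
\end{align*}
For one sufficiently large $L$, the next round therefore starts under the same hypothesis. By induction, there is a bounded target along which $\|\err(4j)\|\ge19/10$ for all $j$, which contradicts convergence. So $n+q>k(\nu-1)\ge kn/12$, and \eqref{eq:lower} follows.
\end{proof}

\section{Practical Construction of Geodesic-Free Control}
This section gives a controller whose order matches Theorem~\ref{thm:lower} and discusses the consequences for learning-based design.

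\subsection{Chains of Learned Local Controllers}
The construction is a finite version of the path controllers of~\cite{ccm,wang}, based on the broken geodesics of Morse theory~\cite[\S16]{milnor}. The learning error is treated as in~\cite{ancm}.

Let a time-invariant system have a strong CCM $M(x)$ with gain $K(x)$ and $\iota>0$. For $\dist(b,b')<\iota$, let $\kappa(b,b')$ be the integral of $K(x)\,dx$ along the minimizing geodesic from $b$ to $b'$. This function is smooth, so it can be approximated offline. Fix $\iota'<\iota$, and let $\mathcal K$ be any continuous function on $\R^{2n}$, such as a neural network, with
\begin{align}
\label{eq:learn}
\|\mathcal K(b,b')-\kappa(b,b')\|\le\epsilon_\ell\|b'-b\|\quad\text{whenever }\dist(b,b')\le\iota' .
\end{align}
A cutoff of $\kappa$ satisfies \eqref{eq:learn} with $\epsilon_\ell=0$. With $z_0=x_d$, $u_0=u_d$, and $z_N=x$, the controller is
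\begin{align}
\label{eq:chain}
u_i&=u_{i-1}+\mathcal K(z_{i-1},z_i)\quad(1\le i\le N),\qquad u=u_N,\nonumber\\
\dot z_i&=f(z_i)+B(z_i)u_i,\qquad z_i(0)=x_d(0)+\tfrac iN\err(0)\quad(1\le i<N).
\end{align}
It is continuous, has order $n(N-1)$, and solves no optimization problem online.

\begin{theorem}
\label{thm:upper}
Let $\alpha=\lambda$ if $\epsilon_\ell=0$. Otherwise suppose that $\|B\|\le\bar b$ and $\alpha=\lambda-\bar b\epsilon_\ell\sqrt\chi>0$. Let the plant be subject to an additive disturbance of norm at most $\bar d$. If $\sqrt{\overline m}\,\|\err(0)\|<N\iota'$ and $\sqrt{\overline m}\,\bar d<\alpha\iota'$, then \eqref{eq:chain} gives, for every target and all $t\ge0$,
\begin{align}
\label{eq:upper}
\|\err(t)\|\le\sqrt\chi\Big(\|\err(0)\|e^{-\alpha t}+\frac{\bar d}{\alpha}\big(1-e^{-\alpha t}\big)\Big).
\end{align}
\end{theorem}
\begin{proof}
Let $l_i=\dist(z_{i-1},z_i)$, so that $l_i(0)\le\sqrt{\overline m}\|\err(0)\|/N<\iota'$. While $l_i\le\iota'$, assign to each point of the $i$th geodesic the input $u_{i-1}$ plus the integral of $K\,dx$ up to that point. By \eqref{eq:ccm}, the resulting velocities shorten the curve at rate at least $\lambda l_i$. By \eqref{eq:learn}, the velocity of $z_i$ differs from that of the curve's endpoint by at most $\bar b\epsilon_\ell l_i/\sqrt{\underline m}$, plus $\bar d$ if $i=N$. The upper Dini derivatives thus satisfy
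\begin{align*}
D^+l_i\le-\alpha l_i\quad(i<N),\qquad D^+l_N\le-\alpha l_N+\sqrt{\overline m}\,\bar d .
\end{align*}
Every $l_i$ therefore stays below $\iota'$, and solutions exist for all time. Summing these inequalities and using $\sqrt{\underline m}\,\|\err\|\le\sum_il_i$ gives \eqref{eq:upper}.
\end{proof}

Let $q^*(n,\Lambda)$ be the smallest order that suffices to track from radius $R$, for every $R$ and every time-invariant system on $\R^n$ that has a time-invariant strong CCM with $\sqrt{\overline m}\,R\le\Lambda\iota$.

\begin{corollary}
\label{cor:sharp}
There are absolute constants $c,\Lambda_0>0$ such that
\begin{align*}
c\,n\Lambda\le q^*(n,\Lambda)\le n\Lambda\qquad\text{for all }n\ge16,\ \Lambda\ge\Lambda_0 .
\end{align*}
The upper bound is achieved with the rate and overshoot \eqref{eq:geo} of the geodesic controller.
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with $N=\lfloor\Lambda\rfloor+1$, $\epsilon_\ell=\bar d=0$, and $\sqrt{\overline m}R/N<\iota'<\iota$. For the lower bound, apply Theorem~\ref{thm:lower} with $R=2$ and $\theta=\Lambda/(2C_1^{3/2})$.
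\end{proof}

\subsection{Additional Remarks on Learning-Based Design}
\subsubsection{Two-Point Metrics}
A law of the form $u=u_d-\mathsf R^{-1}B^\top\mathcal M(x,x_d,t)\err$, with continuous $\mathcal M$ and input weight $\mathsf R$, has order zero. Adding a continuous adaptation law raises the order only by the number of adapted parameters. For the system of Theorem~\ref{thm:none}, any synthesis problem that would certify such a law for all targets is thus infeasible. This holds for every choice of state-dependent coefficients and every network size, although the CCM problem is feasible.

\subsubsection{Condition Number and Memory}
The synthesis in~\cite{ncm,ancm} penalizes $\chi$ to reduce the steady-state error. Theorem~\ref{thm:lower} shows a second cost of a large $\chi$. For $n\ge16$ and large $\chi_0$, some system with a strong CCM of condition number at most $\chi_0$ needs a constant multiple of $n\sqrt{\chi_0}$ controller states.

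\subsubsection{Scope of the Lower Bounds}
The lower bounds concern one controller that serves all targets and reads their present values. They do not apply to discontinuous or hybrid controllers, or to a metric designed for a single target known in advance. They are also consistent with the conditional guarantees of~\cite{ancm}, where the targets are generated by a given law $u_d(x_d)$.

\section{Conclusion}
A CCM guarantees that every trajectory can be tracked, but it does not guarantee that a continuous controller of finite order can do so. In general, a tracking controller must be discontinuous, as the geodesic feedback can be, or must carry an infinite-dimensional state such as a path. For time-invariant systems with a strong CCM of positive injectivity radius, $\Theta(n\Lambda)$ states are necessary and sufficient in the worst case, and a chain of learned local controllers attains this order. We leave open whether a single time-invariant system with a uniformly bounded CCM can defeat all finite orders at once.

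\end{document}
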